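\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\defeq}{\triangleq}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Cs}{\mathcal{C}_{\rm S}}
\newcommand{\Cb}{\mathcal{C}_{\rm B}}
\newcommand{\Ci}{\mathcal{C}_{\rm I}}
\newcommand{\Chat}{\widehat{\mathcal{C}}_{\rm I}}
\newcommand{\kb}{\bs{k}_{\rm b}}
\newcommand{\that}{\hat{\bs{\theta}}}
\newcommand{\terr}{\tilde{\bs{\theta}}}
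\newcommand{\flow}{\bs{\varphi}_{\rm b}}
\newcommand{\flowhat}{\widehat{\bs{\varphi}}_{\rm b}}
\newcommand{\dx}{\partial_{\bs{x}}}

\begin{document}

\title{A Direct Safety Proof for Robust Adaptive\\ Backup Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a direct proof of the safety theorem of Da\c{s}, van Wijk, Molnar, Ames, and Burdick for robust adaptive backup control barrier functions. Suppose that the parameter error bounds are valid and that the filter constraints hold along a trajectory. We show that the derivative of the squared violation of each tightened barrier is a sum of three nonpositive terms. Hence, a trajectory that starts in the tightened set stays there for as long as it exists. Safety follows for any continuously differentiable tightening that is nonnegative at zero prediction time. The proof uses no comparison lemma, no Gronwall estimate of the prediction error, and no Lipschitz continuity of the controller. We also show by example that the constraints cannot be restricted to the tightened set itself without a further regularity condition.
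\end{abstract}

\begin{IEEEkeywords}
Control barrier functions, set invariance, adaptive control, constrained control
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
Autonomous systems rely on safety filters, and the guarantees behind these filters should be easy to check. For control barrier functions (CBFs), the guarantee turns an inequality on the input into forward invariance of a safe set \cite{ames}. Backup CBFs (bCBFs) accommodate bounded inputs by imposing one such inequality at each point of a trajectory predicted under a backup controller \cite{gurriet}. If the model is uncertain, one can predict with an estimated model and tighten the inequalities \cite{vanwijk}, and one can treat uncertainty that multiplies the input with dual variables \cite{cohen2022}. Da\c{s} \emph{et al.} \cite{das} combined these ideas with certified parameter estimators. Their main result \cite[Thm.~1]{das} states that the resulting constraints make a tightened, time-varying set forward invariant and keep the system safe.

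Their proof has three steps. Weak duality leads from the constraints to worst-case barrier inequalities, the comparison lemma yields invariance, and safety is obtained by placing the tightened set inside the implicit safe set of the true system. However, the last two steps rest on longer arguments. The textbook comparison lemma \cite[Lem.~3.4]{khalil} requires a locally Lipschitz right-hand side, which an extended class-$\mathcal{K}_\infty$ function need not provide, and the general version is proved through minimal solutions and a limiting procedure \cite[Prop.~1]{konda}. For the explicit tightening in \cite{das}, the set inclusion requires a Gronwall estimate of the distance between the true and estimated backup flows \cite[Lem.~2]{das}.

Other routes to invariance are known. Nagumo-type conditions have been extended to the infinitely many constraints of a bCBF, assuming Lipschitz dynamics and a constraint qualification \cite{cohen2026}. The closest in spirit to our proof are the exit-time arguments in \cite[Thm.~1]{maghenem}, \cite[Lem.~1]{kamaldar}, and \cite[Lem.~1]{uzun}. These suppose that a barrier is violated, locate a time at which it changes sign, and derive a contradiction on the interval that follows. They could replace the comparison lemma in \cite{das}, but they do not address its other two steps.

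In this letter, we derive invariance from one identity for the squared violation of a barrier, and we read off safety at zero prediction time, where there is no prediction error. The true backup flow, the flow error bound, and the comparison system thus leave the proof, and no exit time has to be located. The ingredients are classical. Testing an inequality against a negative part is Stampacchia's truncation method for maximum principles \cite[Secs.~9.7, 10.2]{brezis}. Two terms of the identity are the usual weak duality calculation, used for robust CBFs in \cite{cohen2022}, and the third uses the same sign information as the exit-time arguments. Our contribution is to show that \cite[Thm.~1]{das} needs nothing more. Like the comparison argument in \cite{das}, the proof uses the constraints along the whole trajectory. We treat separately the case in which they hold only near or on the tightened set.

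\section{Preliminaries}
\label{sec:pre}
The nominal model is
\begin{equation}
\label{eq:nominal}
\dot{\bs{x}}=\bs{f}(\bs{x})+\bs{g}(\bs{x})\bs{u},
\quad \bs{x}\in\X\subseteq\R^n,\quad \bs{u}\in\U\subseteq\R^m,
\end{equation}
with $\bs{f}$ and $\bs{g}$ of class $C^1$. On a set that is not open, $C^1$ means having a $C^1$ extension to a neighborhood. Two $C^1$ functions $h,h_{\rm b}:\X\to\R$ describe the safe set and the backup set,
\begin{equation*}
\Cs\defeq\{\bs{x}\in\X:h(\bs{x})\ge0\},\quad
\Cb\defeq\{\bs{x}\in\X:h_{\rm b}(\bs{x})\ge0\}.
\end{equation*}
We also fix a backup controller $\kb:\X\to\U$ and a horizon $T>0$. The implicit safe set $\Ci$ of \cite{gurriet} consists of the states whose motion under $\kb$ stays in $\Cs$ on $[0,T]$ and ends in $\Cb$. The barrier constraints will involve extended class-$\mathcal{K}_\infty$ functions $\alpha$ and $\alpha_{\rm b}$. These are increasing and vanish at zero, so they are negative on $(-\infty,0)$.

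A \emph{trajectory} is a locally absolutely continuous curve $\bs{x}:\I\to\X$ that satisfies the dynamics almost everywhere for an input $\bs{u}(t)\in\U$. Here $\I=[t_0,t_1)$ with $0\le t_0<t_1\le\infty$. This includes every classical closed-loop solution. A set $\mathcal{C}(t)$ is \emph{forward invariant} if each closed-loop trajectory with $\bs{x}(t_0)\in\mathcal{C}(t_0)$ has $\bs{x}(t)\in\mathcal{C}(t)$ on $\I$. As usual, statements about all times refer to the interval of existence.

We use two facts from calculus. A $C^1$ function of a locally absolutely continuous curve is locally absolutely continuous and obeys the chain rule almost everywhere. Such a function is nonincreasing if its derivative is nonpositive almost everywhere.

\section{Problem Formulation}
\label{sec:problem}
This section recalls the construction of \cite{das}. The true system is
\begin{equation}
\label{eq:system}
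\dot{\bs{x}}=\bs{f}(\bs{x})+\bs{g}(\bs{x})\bs{u}+\bs{\phi}(\bs{x},\bs{u})\bs{\theta},
\end{equation}
where the regressor $\bs{\phi}(\bs{x},\bs{u})\in\R^{n\times N}$ is known and affine in $\bs{u}$, and the constant $\bs{\theta}$ is an unknown point of a known box $\Theta\subset\R^N$.

\begin{definition}
\label{def:estimator}
A \emph{certified estimator} produces, along each trajectory, $C^1$ signals $\that(t)\in\Theta$ and $\bs{\rho}(t)\in\R^N$ such that the error $\terr\defeq\bs{\theta}-\that$ obeys $|\tilde\theta_i(t)|\le\rho_i(t)$ for all $i$ and $t$. In matrix form,
\begin{equation}
\label{eq:certificate}
\bs{A}\terr(t)\le\bs{b}(t),\qquad
\bs{A}\defeq\begin{bmatrix}\bs{I}\\-\bs{I}\end{bmatrix},\quad
\bs{b}(t)\defeq\begin{bmatrix}\bs{\rho}(t)\\\bs{\rho}(t)\end{bmatrix}.
\end{equation}
\end{definition}

Every estimator admitted by \cite[Def.~1]{das} has these properties. The signals may depend on past measurements, but once a trajectory is fixed they are functions of $t$, and we treat them as such.

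Let $\bs{\psi}_{\rm b}(\bs{x})\defeq\bs{\phi}(\bs{x},\kb(\bs{x}))$. Under the backup controller, the vector field of \eqref{eq:system} is
\begin{equation*}
\bs{f}_{\rm b}(\bs{x},\bs{\theta})\defeq\bs{f}(\bs{x})+\bs{g}(\bs{x})\kb(\bs{x})+\bs{\psi}_{\rm b}(\bs{x})\bs{\theta}.
\end{equation*}
As in \cite{das}, $\bs{f}_{\rm b}$ and $\bs{\psi}_{\rm b}$ are $C^1$, and the backup flows are defined on $[0,T]$. The estimated flow freezes the parameter at its current estimate:
\begin{equation}
\label{eq:flow}
\begin{aligned}
\partial_\tau\flowhat(\tau,\bs{x},t)&=\bs{f}_{\rm b}\big(\flowhat(\tau,\bs{x},t),\that(t)\big),\\
\flowhat(0,\bs{x},t)&=\bs{x}.
\end{aligned}
\end{equation}
Subtracting tightening terms $\epsilon$ and $\epsilon_{\rm b}$ gives the barriers
\begin{equation}
\label{eq:barriers}
\begin{aligned}
\bar h_\tau(\bs{x},t)&\defeq h\big(\flowhat(\tau,\bs{x},t)\big)-\epsilon(\tau,\bs{x},t),\quad\tau\in[0,T],\\
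\bar h_{\rm b}(\bs{x},t)&\defeq h_{\rm b}\big(\flowhat(T,\bs{x},t)\big)-\epsilon_{\rm b}(\bs{x},t).
\end{aligned}
\end{equation}
We index them by $j\in\J\defeq[0,T]\cup\{{\rm b}\}$, with ${\rm b}$ an isolated point, and we put $\alpha_\tau\defeq\alpha$. The tightened set is
\begin{equation}
\label{eq:set}
\Chat(t)\defeq\{\bs{x}\in\X:\bar h_j(\bs{x},t)\ge0\ \ \forall j\in\J\}.
\end{equation}

\begin{assumption}
\label{as:tightening}
The functions $\epsilon(\tau,\cdot,\cdot)$, $\tau\in[0,T]$, and $\epsilon_{\rm b}$ are $C^1$, and $\epsilon(0,\bs{x},t)\ge0$ for all $\bs{x}$ and $t$.
\end{assumption}

The differentiability is needed already to state the constraints in \cite{das}. It makes each $\bar h_j$ a $C^1$ function, because the flow of a $C^1$ vector field is $C^1$ in the initial state and the parameters \cite[Ch.~V]{hartman}. The sign condition holds for every tightening considered in \cite{das}, as we check next.

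\begin{example}[The tightening terms of \cite{das}]
\label{ex:tightening}
Let $\flow(\tau,\bs{x})$ be the flow of $\bs{f}_{\rm b}(\cdot,\bs{\theta})$. The general requirement \cite[Eq.~(23)]{das} includes
\begin{equation}
\label{eq:general}
\epsilon(\tau,\bs{x},t)\ge h\big(\flowhat(\tau,\bs{x},t)\big)-h\big(\flow(\tau,\bs{x})\big).
\end{equation}
At $\tau=0$, the right-hand side is $h(\bs{x})-h(\bs{x})=0$. The explicit choice \cite[Eqs.~(22), (24)]{das} is $\epsilon=L_h\delta_\varphi(\tau,\bs{x},t)$ and $\epsilon_{\rm b}=L_{h_{\rm b}}\delta_\varphi(T,\bs{x},t)$, with
\begin{equation}
\label{eq:explicit}
\delta_\varphi=\int_0^\tau\!{\rm e}^{L_{\rm b}(\tau-s)}\sum_{i=1}^N\rho_i(t)\big\|\bs{\psi}_{{\rm b},i}\big(\flowhat(s,\bs{x},t)\big)\big\|_{\rm s}\,ds.
\end{equation}
Here $\bs{\psi}_{{\rm b},i}$ is column $i$ of $\bs{\psi}_{\rm b}$, $\|\bs{z}\|_{\rm s}=(\|\bs{z}\|^2+\sigma^2)^{1/2}$ with $\sigma>0$, and $L_h$, $L_{h_{\rm b}}$, $L_{\rm b}$ are Lipschitz constants of $h$, $h_{\rm b}$, $\bs{f}_{\rm b}$. The integral vanishes at $\tau=0$. We therefore never need to know that this choice satisfies \eqref{eq:general}, which is the purpose of \cite[Lem.~2]{das}.
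\end{example}

Suppressing the arguments $(\bs{x},\bs{u},t)$, define
\begin{equation}
\label{eq:coefficients}
\begin{aligned}
a_j&\defeq\dx\bar h_j\,\big(\bs{f}+\bs{g}\bs{u}+\bs{\phi}\that\big)+\partial_t\bar h_j+\alpha_j(\bar h_j),\\
\bs{c}_j^\top&\defeq\dx\bar h_j\,\bs{\phi},
\end{aligned}
\end{equation}
where $\partial_t$ includes the dependence on $t$ through $\that$ and $\bs{\rho}$. The robust adaptive bCBF constraints \cite[Eqs.~(31)--(34)]{das} hold at $(\bs{x},\bs{u},t)$ if, for each $j\in\J$, some $\bs{\mu}_j\in\R^{2N}$ satisfies
\begin{equation}
\label{eq:constraints}
a_j+\bs{b}^\top\bs{\mu}_j\ge0,\qquad
\bs{\mu}_j^\top\bs{A}=\bs{c}_j^\top,\qquad
\bs{\mu}_j\le\bs{0}.
\end{equation}

\begin{problem}
Starting from \eqref{eq:certificate} and \eqref{eq:constraints}, show by elementary calculus that $\Chat(t)$ is forward invariant for \eqref{eq:system} and that trajectories starting in it remain in $\Cs$.
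\end{problem}

\section{Main Results}
\label{sec:main}
The argument has two steps. First, we differentiate the squared violation of one barrier. Second, we evaluate \eqref{eq:barriers} at $\tau=0$.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:tightening} hold, and let $\bs{x}:\I\to\X$ be a trajectory of \eqref{eq:system} with a certified estimator. If the constraints \eqref{eq:constraints} hold at $(\bs{x}(t),\bs{u}(t),t)$ for almost every $t\in\I$, then
\begin{equation}
\label{eq:conclusion}
\bs{x}(t_0)\in\Chat(t_0)\implies\bs{x}(t)\in\Chat(t)\subseteq\Cs\quad\forall t\in\I.
\end{equation}
In particular, under every locally Lipschitz controller $\bs{u}=\bs{k}(t,\bs{x},\that)$ whose values satisfy \eqref{eq:constraints}, the set $\Chat(t)$ is forward invariant and no trajectory from $\Chat(0)$ leaves $\Cs$.
\end{theorem}

\begin{proof}
Fix $j\in\J$. Let $y(t)\defeq\bar h_j(\bs{x}(t),t)$, and let $v\defeq\max\{-y,0\}$ be its violation. By \eqref{eq:system}, \eqref{eq:coefficients}, and the equality in \eqref{eq:constraints}, we have $\dot y=a_j+\bs{\mu}_j^\top\bs{A}\terr-\alpha_j(y)$ almost everywhere. The map $s\mapsto\frac12\max\{-s,0\}^2$ is $C^1$ with derivative $-\max\{-s,0\}$. Hence, almost everywhere, $v^2/2$ has derivative $-v\dot y$, that is,
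\begin{equation}
\label{eq:identity}
\frac{d}{dt}\frac{v^2}{2}
=-v\big(a_j+\bs{b}^\top\bs{\mu}_j\big)
+v\,\bs{\mu}_j^\top\big(\bs{b}-\bs{A}\terr\big)
+v\,\alpha_j(y).
\end{equation}
All three terms are nonpositive: the first by \eqref{eq:constraints}, the second by $\bs{\mu}_j\le\bs{0}$ and \eqref{eq:certificate}, and the third because $v>0$ only where $y<0$. Thus $v^2$ is nonincreasing. If $\bs{x}(t_0)\in\Chat(t_0)$, then $v(t_0)=0$, so $v\equiv0$. As $j$ was arbitrary, $\bs{x}(t)\in\Chat(t)$ on $\I$.

Finally, for any $\bs{x}\in\Chat(t)$, we have $\flowhat(0,\bs{x},t)=\bs{x}$, and so $h(\bs{x})=\bar h_0(\bs{x},t)+\epsilon(0,\bs{x},t)\ge0$.
\end{proof}

\begin{remark}
By Example~\ref{ex:tightening}, the last sentence of Theorem~\ref{thm:main} gives \cite[Thm.~1]{das}. The proof does not use the Lipschitz continuity of the controller, the robust invariance of $\Cb$ \cite[Assumption~2]{das}, or \eqref{eq:general} for $\tau>0$. The multipliers are used one instant at a time and need no regularity in $t$ or $j$. The flow error bound and the invariance of $\Cb$ retain a different role in \cite{das}. They justify switching to $\kb$ when the constraints become infeasible, a situation outside the scope of both theorems.
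\end{remark}

\begin{remark}
Each index is treated on its own, and safety uses only $j=0$. The quadratic program \cite[Eq.~(35)]{das} imposes \eqref{eq:constraints} on a grid that contains $\tau=0$. However coarse the grid, its closed-loop trajectories from $\Chat(0)$ therefore stay in $\Cs$ while the program remains feasible. This does not give invariance of $\Chat(t)$, which also involves the indices between grid points.
\end{remark}

The statement of \cite[Thm.~1]{das} does not restrict the states at which the constraints hold, and its comparison argument uses them along the whole trajectory. The preceding discussion \cite[Eq.~(27)]{das}, however, mentions only states in $\Chat(t)$. Section~\ref{sec:example} shows that the theorem would be false under that restriction. For completeness, we record two local versions that are true. Neither is needed for Theorem~\ref{thm:main}, and both are proved in the Appendix.

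\begin{proposition}
\label{prop:local}
Let Assumption~\ref{as:tightening} hold, and consider a trajectory of \eqref{eq:system} with a certified estimator and a controller $\bs{k}$. Let $\Gr\defeq\{(\bs{x},t)\in\X\times\I:\bs{x}\in\Chat(t)\}$. Then \eqref{eq:conclusion} holds in each of the following cases.
\begin{enumerate}
\item The controller satisfies \eqref{eq:constraints} on a neighborhood of $\Gr$ in $\X\times\I$.
\item The controller satisfies \eqref{eq:constraints} on $\Gr$, the set $\X$ is open, $\bs{k}$ and $\bs{\phi}$ are locally Lipschitz, and $\bar h_j$, $\dx\bar h_j$, $\partial_t\bar h_j$ are jointly continuous in $(j,\bs{x},t)$. Moreover, at each point of $\Gr$ there is a vector $\bs{w}\in\R^n$ such that
\begin{equation}
\label{eq:qualification}
\dx\bar h_j\,\bs{w}>0\quad\text{for all $j\in\J$ with }\bar h_j=0.
\end{equation}
\end{enumerate}
\end{proposition}

Condition \eqref{eq:qualification} is the time-varying form of \cite[Assumption~1]{cohen2026}.

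\section{Scalar Example}
\label{sec:example}
An integrator with an uncertain gain shows why it matters where the constraints hold. Let
\begin{equation*}
\dot x=(1+\theta)u,\quad\X=\R,\quad\U=[-1,1],\quad\Theta=[-\tfrac12,\tfrac12],
\end{equation*}
with the constant estimator $\hat\theta\equiv0$, $\rho\equiv\frac12$. Take $h(x)=h_{\rm b}(x)=\cos x$, $k_{\rm b}\equiv0$, and $\alpha(s)=\alpha_{\rm b}(s)=s$. Every state is an equilibrium under $k_{\rm b}$, so $\Cb=\Cs$ is robustly invariant. Thus Assumptions~1 and~2 and Definition~1 of \cite{das} are satisfied, and $h'\neq0$ on the boundary of $\Cs$. With $L_{\rm b}=0$ and $L_h=L_{h_{\rm b}}=\sigma=1$, formula \eqref{eq:explicit} gives $\delta_\varphi=\tau/2$. Therefore
\begin{equation*}
\bar h_\tau=\cos x-\tfrac{\tau}{2},\quad
c_\tau=-u\sin x,\quad
a_\tau=c_\tau+\bar h_\tau,
\end{equation*}
and the terminal constraint coincides with the one for $\tau=T$.

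First let $T=1$, so that $\Chat(t)=\{x:\cos x\ge\frac12\}$. For $u=-\sin x$, the multiplier $\bs{\mu}_\tau=(0,-\sin^2x)^\top$ satisfies the last two conditions in \eqref{eq:constraints}, and
\begin{equation*}
a_\tau+\bs{b}^\top\bs{\mu}_\tau
=\tfrac12\sin^2x+\cos x-\tfrac\tau2
\ge\cos x-\tfrac12\cos^2x.
\end{equation*}
The right-hand side is positive on the neighborhood $\{x:\cos x>0\}$ of $\Chat(t)$. The first case of Proposition~\ref{prop:local} then gives invariance and safety.

Now let $T=2$, so that $\Chat(t)=2\pi\mathbb{Z}$. On this set, $c_\tau=0$ and $a_\tau=1-\tau/2\ge0$. Hence the constant controller $u\equiv1$ satisfies \eqref{eq:constraints} on all of $\Chat(t)$, with $\bs{\mu}_j=\bs{0}$. Yet its trajectory $x(t)=(1+\theta)t$ leaves $\Chat(t)$ at once and later reaches $x=\pi$, where $h=-1$. Constraints imposed only on $\Chat(t)$ thus ensure neither invariance nor safety. Here the tightening has made the gradient of an active barrier vanish, so \eqref{eq:qualification} fails. The same mechanism is known for ordinary CBFs \cite[Ex.~4]{konda}.

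\section{Conclusion}
\label{sec:conclusion}
When the error bounds are valid and the robust adaptive bCBF constraints hold along a trajectory, invariance follows from the signs of the three terms in \eqref{eq:identity}. Safety then requires only that the tightening be nonnegative at zero prediction time. The argument does not address whether the constraints remain feasible under input bounds, a question raised in \cite{das}.

\appendix
We prove Proposition~\ref{prop:local}. Open and closed sets are taken relative to $\X\times\I$, and $\Gr$ is closed. If the graph of a continuous curve starts in $\Gr$ and does not remain there, call the infimum of the times at which it lies outside $\Gr$ its \emph{exit time}. The graph is in $\Gr$ at that time and outside $\Gr$ at times arbitrarily soon afterwards. Suppose that $\bs{x}$ has an exit time $t_*$.

In the first case, \eqref{eq:constraints} holds along the trajectory on some interval $[t_*,t_*+\delta)$. Theorem~\ref{thm:main} applied on this interval gives a contradiction.

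In the second case, we use a local form of the perturbation argument in \cite[Ch.~4]{blanchini} and \cite[Thm.~1]{cohen2026}. If $r_j(\bs{x},t)$ is jointly continuous, then
\begin{equation*}
\mathcal{O}[r]\defeq\Big\{(\bs{x},t):\min_{j\in\J}\max\{\bar h_j,r_j\}>0\Big\}
\end{equation*}
is open, since $\J$ is compact. It consists of the points at which $\bar h_j\le0$ implies $r_j>0$ for every $j$. Take $\bs{w}$ from \eqref{eq:qualification} at $(\bs{x}(t_*),t_*)$. This point lies in $\mathcal{W}\defeq\mathcal{O}[\dx\bar h\,\bs{w}]$, and hence so does the graph of $\bs{x}$ over some $[t_*,t_*+\delta]\subset\I$ with $\delta>0$.

Let $\bs{f}_{\rm cl}(\bs{x},t)$ be the closed-loop vector field of \eqref{eq:system}, and put
\begin{equation*}
r_j^\lambda\defeq\partial_t\bar h_j+\dx\bar h_j\,(\bs{f}_{\rm cl}+\lambda\bs{w}).
\end{equation*}
At a point of $\Gr$ where $\bar h_j=0$, relations \eqref{eq:certificate}, \eqref{eq:coefficients}, and \eqref{eq:constraints} give $r_j^0=a_j+\bs{\mu}_j^\top\bs{A}\terr\ge a_j+\bs{b}^\top\bs{\mu}_j\ge0$. Therefore $\Gr\cap\mathcal{W}\subseteq\mathcal{O}[r^\lambda]$ for every $\lambda>0$.

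Let $\bs{x}_\lambda$ solve $\dot{\bs{x}}_\lambda=\bs{f}_{\rm cl}(\bs{x}_\lambda,t)+\lambda\bs{w}$ with $\bs{x}_\lambda(t_*)=\bs{x}(t_*)$. Since $\bs{f}_{\rm cl}$ is locally Lipschitz, $\bs{x}_\lambda$ exists on $[t_*,t_*+\delta]$ for small $\lambda$ and converges to $\bs{x}$ uniformly there as $\lambda\to0$ \cite[Thm.~3.5]{khalil}. In particular, its graph lies in $\mathcal{W}$ for small $\lambda>0$. If such an $\bs{x}_\lambda$ had an exit time, its graph would lie in $\mathcal{O}[r^\lambda]$ on an interval starting at that time. On this interval, each violation $v_j\defeq\max\{-\bar h_j(\bs{x}_\lambda(t),t),0\}$ would start at zero and satisfy $\frac{d}{dt}(v_j^2/2)=-v_jr_j^\lambda\le0$. All violations would then remain zero, which is impossible after an exit time. So the graph of $\bs{x}_\lambda$ stays in $\Gr$. Letting $\lambda\to0$ shows that the graph of $\bs{x}$ over $[t_*,t_*+\delta]$ lies in $\Gr$, contrary to the choice of $t_*$.

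In both cases, $\Chat(t)\subseteq\Cs$ by the last step in the proof of Theorem~\ref{thm:main}. \hfill$\square$

\end{document}
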